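\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Perpetual Handovers and Undecidable Convergence in Round-Robin Precoder Optimization and Base Station Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interference pricing algorithm of Hong and Luo, uplink users take turns choosing a transmit covariance and a base station (BS). The weighted sum rate (WSR) increases monotonically, and their convergence theorem states that every limit point is a Nash equilibrium (NE). We show that this statement is false for round-robin updates. In a single-antenna network with nine users and specially chosen positive gains, an open set of initial states leads two users to change BS in every round. No limit point is a NE or even a stationary point, and the limiting WSR can be made smaller than that of every NE by any prescribed factor. We then construct a fixed network, with at most two antennas per user, in which it is undecidable whether the round-robin run from a given initial state converges to a NE. Finally, for channel matrices of full column rank, we show that the theorem is valid under uniformly random updates, and under round-robin updates if at most one user changes BS infinitely often. In single-antenna networks the latter condition holds for almost all channel gains.
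\end{abstract}

\section{Introduction}
A user in a heterogeneous network can usually reach several base stations (BSs), and its best choice depends on what the other users transmit. A distributed algorithm for such a network should therefore do two things. It should steer the transmit strategies to a good operating point, and it should eventually stop moving users between BSs.

For a fixed user-BS association, interference pricing is a standard way to increase the weighted sum rate (WSR). Each user pays for the marginal loss that it causes to the others, and sequential updates improve the WSR monotonically \cite{shi09,kim11}. Joint BS selection and power control was first studied for power minimization \cite{hanly95,yates95}. Reference \cite{hong_ap} treats rate maximization when the BSs use disjoint bands, and it obtains convergence with randomized BS choices.

Hong and Luo \cite{hongluo} combine pricing with BS selection in a MIMO uplink where all BSs share one band. They prove that global WSR maximization is NP-hard, and they define a game whose Nash equilibria (NE) are stationary points of the WSR. Their Theorem~4 states that every limit point of sequential best responses is a NE. It places no condition on the update order, and they infer from it that no user changes BS infinitely often.\footnote{Statement numbers refer to the arXiv version of \cite{hongluo}.}

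The algorithm is a form of block coordinate ascent. Powell \cite{powell73} showed, with objective functions designed for the purpose, that cyclic methods of this kind can circle among nonstationary points. General convergence theorems exclude this by assumptions such as uniqueness of the block maximizers \cite{tseng01,bsum}. Here the covariance is unique for each BS, but two BSs may tie, so those theorems do not settle the question. Nonconvergence in the presence of a potential has also been shown for certain learning dynamics \cite{ftrl}. Undecidability is known for piecewise affine maps \cite{koiran94,blondel01} and for replicator dynamics in matrix games \cite{andrade22}. In our setting the objective is the Shannon WSR, and only the parameters of the network can be chosen. We know of no earlier counterexample or undecidability result for the algorithm of \cite{hongluo}.

In this paper we examine what convergence guarantee this algorithm can have for the WSR utility. We make three contributions.
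\begin{enumerate}
\item We disprove \cite[Theorem 4]{hongluo} for the round-robin order (Theorem~\ref{thm:cycle}). The example has single antennas, positive gains, a unique best response at every step, and an open set of initial states. The powers converge, yet two users change BS in every round and no limit point is stationary. The WSR of the \emph{worst} NE can exceed that of the run by any prescribed factor.

\item We show that, for round-robin updates with two-antenna users, no decidable condition on the network and the initial state characterizes convergence to a NE (Theorem~\ref{thm:undec}). One fixed network simulates a universal counter machine, and it reaches a NE exactly when the machine halts. As a result, the runs that do converge admit no computable convergence rate.

\item We prove the conclusion of \cite[Theorem 4]{hongluo}, for channels of full column rank, in three cases (Theorem~\ref{thm:positive}). They are round-robin runs in which at most one user changes BS infinitely often, uniformly random updates, and round-robin runs in almost every single-antenna network.
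\end{enumerate}

Both constructions rely on exact relations among the channel coefficients. The third result shows that this cannot be avoided in the single-antenna case, and that two switching users are the fewest possible. The result of \cite{hongluo} for a fixed association is not affected by our examples.

Section~\ref{sec:model} recalls the model and the algorithm. Sections~\ref{sec:cycle} and~\ref{sec:undec} give the two constructions, Section~\ref{sec:positive} gives the positive results, and Section~\ref{sec:conclusion} concludes. The longer verifications are in the appendices.

{\it Notations}: Logarithms are natural. The identity matrix is $\bI$ and the all-one vector is $\one$. A \emph{gain} is the squared magnitude of a channel coefficient. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

\section{System Model and the Best-Response Algorithm}\label{sec:model}
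There are $N$ users and $Q$ BSs, and the noise has unit variance. User $n$ has a weight $w_n>0$ and a channel matrix $\bH_{q,n}$ to BS $q$. It chooses a BS $a_n$ and a covariance $\bS_n\succeq0$ with $\trace(\bS_n)\le\bar p_n$. The \emph{state} $\bJ$ consists of all the pairs $\bJ_n=(\bS_n,a_n)$. With $q=a_n$, the rate of user $n$ and the WSR are
\[
R_n=\log\Big|\bI+\bH_{q,n}\bS_n\bH_{q,n}^H\Big(\bI+\sum_{m\ne n}\bH_{q,m}\bS_m\bH_{q,m}^H\Big)^{-1}\Big|,
\qquad f(\bJ)=\sum_n w_nR_n .
\]
This utility is among those covered by \cite{hongluo}.

The BSs charge user $n$ the total price $\mathbf{\Pi}_n(\bJ)=-\sum_{m\ne n}w_m\nabla_{\bS_n}R_m(\bJ)\succeq0$. Its payoff and its \emph{regret} are
\begin{align*}
U_n(\bS,q;\bJ)&=w_nR_n\big((\bS,q),\bJ_{-n}\big)-\trace[\mathbf{\Pi}_n(\bJ)\bS],\\
\Delta_n(\bJ)&=\max_{\bS,q}U_n(\bS,q;\bJ)-U_n(\bS_n,a_n;\bJ).
\end{align*}
The regrets are continuous in the state and the channels. A state, together with its prices, is a NE exactly when all regrets vanish. We call a state \emph{stationary} if its covariances satisfy the KKT conditions for maximizing $f$ with the association held fixed. Every NE is stationary, because $U_n$ and $f$ have the same gradient in $\bS_n$ at the current state.

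In iteration $t$ of the algorithm \cite[Table III]{hongluo}, one user $n_t$ moves to a maximizer of its payoff, and then all prices are recomputed. The order is \emph{round-robin} if it repeats a fixed permutation of the users, and one pass through the permutation is a \emph{round}. A change of BS is a \emph{handover}. To exclude trivial oscillations, a user keeps its BS whenever some maximizer uses that BS. In \cite{hongluo} the first iteration uses zero prices, which makes no difference to our results.

We use the inequality $f((\bS,q),\bJ_{-n})-f(\bJ)\ge U_n(\bS,q;\bJ)-U_n(\bS_n,a_n;\bJ)$, proved in \cite[Appendix D]{hongluo}. It gives
\begin{equation}\label{eq:ascent}
f(\bJ^{t+1})-f(\bJ^t)\ge\Delta_{n_t}(\bJ^t),\qquad t\ge1 .
\end{equation}
Hence the regret of the user \emph{about to move} tends to zero. The proof in \cite[Appendix E]{hongluo} establishes optimality for that user and then repeats the argument for the others at the same limit point. This last step fails if a handover occurs in between. A handover changes the prices of the other users, even when it changes no covariance and barely changes any rate.

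With single antennas we write $x_n$ for the power, $g_{q,n}$ for the gain and $\pi_n$ for the price. Suppose that user $m$ is served at BS $q$ with received power $P$ and interference plus noise $I$. Its contribution to $\pi_n$ is
\begin{equation}\label{eq:price}
w_m\,g_{q,n}\Big(\frac1I-\frac1{I+P}\Big).
\end{equation}
The \emph{effective gain} of a user at a BS is its signal to interference plus noise ratio (SINR) per unit of power. For effective gain $g$, the best power is $w_n/\pi_n-1/g$, clipped to $[0,\bar p_n]$. A best response with positive power uses a BS of largest effective gain.

\section{Perpetual Handovers in a Single-Antenna Network}\label{sec:cycle}

\begin{theorem}\label{thm:cycle}
{\it For every $L>1$ there are a single-antenna network with $9$ users, $15$ BSs and positive gains, a round-robin order, and a nonempty open set of initial states from which the following hold.
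\begin{enumerate}
\item[(a)] Every best response is unique, and two users hand over in every round.
\item[(b)] The powers converge. The states have four limit points, and none is stationary. In particular, none is a NE.
\item[(c)] Every NE $\bJ^*$ of the network satisfies $f(\bJ^*)\ge L\lim_t f(\bJ^t)$.
\end{enumerate}}
\end{theorem}

Two \emph{roaming} users will leapfrog around a ring of four BSs. Six \emph{static} users interfere with the ring but never hand over. Whenever a static user is polled, it interferes with exactly one roaming user, and its power converges to the level that suits this price. At every moment, however, some static user that is not being polled interferes with both.

\subsection{The Network}
Fix $c\ge10$ and a small $\epsilon\ge0$, and put $w=1+1/c$. The users are as follows.
\begin{itemize}
\item The roaming users $Y_0,Y_1$ have weight $5$ and power limit $1$.
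\item The static users $X_0,\dots,X_3,Z_0,Z_1$ have weight $w$ and power limit $4/3$.
\item The user $V$, needed only for part (c), has weight $2c$ and power limit $1$.
\end{itemize}
Indices of $X$ and of the ring BSs are read modulo $4$, and those of $Y$ and $Z$ modulo $2$. Table~\ref{tab:siso} gives the gains.

\begin{table}[htb]
\centering
\caption{Gains of the single-antenna network. All unlisted gains equal $\epsilon$.}\label{tab:siso}
\begin{tabular}{|l|l|}\hline
BS & Users and their gains\\\hline
ring BS $k$, \ $k=0,\dots,3$ & $Y_k$: $16$; \quad $X_{k-1},X_k,Z_k$: $1$\\
one private BS per static user & that user: $c$\\
$v$ & $V$: $1/(1+3c/8)$\\
$v_j$, \ $j=0,\dots,3$ & $V$: $1$; \quad $X_j$: $c/2$\\\hline
\end{tabular}
\end{table}

The update order is
\[
V,\ X_1,\ X_3,\ Z_1,\ Y_0,\ X_2,\ X_0,\ Z_0,\ Y_1 .
\]
In the \emph{intended run}, $V$ stays at $v$, the static users stay at their private BSs, and $V,Y_0,Y_1$ use full power. The run consists of stages $k=0,1,2,\dots$, two per round. In stage $k$ the roaming users occupy BSs $k$ and $k+1$. The users $X_{k+1},X_{k-1},Z_{k+1}$ update their powers, and then $Y_k$ moves from BS $k$ to BS $k+2$.

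\subsection{The Users' Best Responses}
Let $\epsilon=0$, and consider a state of the intended run with all static powers near $1$. The users $V,Y_0,Y_1$ pay no price, so they choose full power. User $V$ strictly prefers $v$ to $v_j$ as long as the power of $X_j$ exceeds $3/4$. Each static user strictly prefers its private BS.

Let $I_k$ be the interference plus noise at ring BS $k$, that is, $1$ plus the powers of $X_{k-1},X_k,Z_k$. By \eqref{eq:price}, an occupied ring BS charges each of these three users $\phi(I_k)$, where
\[
\phi(I)=\frac{80}{I(I+16)} .
\]
In stage $k$, the only occupied ring BS that hears $X_{k+1}$ or $Z_{k+1}$ is $k+1$, and the only one that hears $X_{k-1}$ is $k$. Each of these users therefore moves to the power $F(I)=w/\phi(I)-1/c$, with $I$ measured at that BS. The updates of $X_{k+1}$ and $X_{k-1}$ commute. Note that
\[
\phi(4)=1,\qquad F(4)=1,\qquad \rho\triangleq F'(4)=0.3\,w<1/3 .
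\]

Let $z_1,\dots,z_6$ be the deviations from $1$ of the powers of $X_k,X_{k+1},X_{k+2},X_{k+3},Z_k,Z_{k+1}$ at the start of stage $k$. To first order, the corresponding vector for stage $k+1$ is $\mathbf z'=\mathbf M\mathbf z$, where
\begin{equation}\label{eq:M}
\begin{aligned}
z_1'&=\rho(z_1+z_2+z_6),&\quad z_3'&=\rho(z_1+z_4+z_5),&\quad z_5'&=\rho(z_1+z_1'+z_6),\\
z_2'&=z_3,& z_4'&=z_1,& z_6'&=z_5 .
\end{aligned}
\end{equation}
User $Y_k$ hands over if $I_k-I_{k+2}>0$ at its turn. To first order, this \emph{margin} is $(z_1+z_3')-(z_1'+z_3)$.

\begin{lemma}\label{lem:perron}
{\it The matrix $\mathbf M$ has a simple eigenvalue $\lambda\in(0,1)$ that exceeds all other eigenvalues in modulus. The first-order margin is positive at its positive eigenvector.}
\end{lemma}
\begin{IEEEproof}
The matrix is nonnegative. Its dependency graph contains the cycles $1\to2\to3\to4\to1$ and $1\to6\to5\to1$ and a loop at $1$, so it is primitive. Its row sums are at most $1$, and some are smaller. The Perron--Frobenius theorem \cite{horn90} gives the first claim.

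At the positive eigenvector $\mathbf z$, \eqref{eq:M} gives $z_2=z_3/\lambda$, $z_4=z_1/\lambda$ and $z_5=\lambda z_6$. Subtracting the equation for $z_3'$ from that for $z_1'$ yields
\[
(\lambda+\rho/\lambda)(z_1-z_3)=\rho(1-\lambda)z_6>0 .
\]
The margin equals $(1-\lambda)(z_1-z_3)$, which is therefore positive.
\end{IEEEproof}

The next lemma accounts for the nonlinear terms and for $\epsilon>0$. It is proved in Appendix~\ref{app:cone}.

\begin{lemma}\label{lem:cone}
{\it For all sufficiently small $\epsilon\ge0$ there is a nonempty open set of initial states from which all best responses are unique and the associations follow the intended run. From their first updates on, $V,Y_0,Y_1$ use full power. All static powers converge to a common value $\xi_\epsilon$, and $\xi_\epsilon\to1$ as $\epsilon\to0$.}
\end{lemma}

\subsection{Analysis of the Nash Equilibria}

\begin{lemma}\label{lem:NE}
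{\it For all sufficiently small $\epsilon\ge0$, every NE has WSR greater than $c$.}
\end{lemma}
\begin{IEEEproof}
First let $\epsilon=0$ and fix a NE. A static user with positive power is at its private BS, where its effective gain is strictly largest. A user with zero received power at its BS generates no price. Hence $V,Y_0,Y_1$ pay nothing, and they use full power at their best BSs. In particular, the roaming users occupy BSs $k$ and $k+1$ for some $k$.

Both of these BSs hear $X_k$, and $I_k,I_{k+1}\le5$. So $X_k$ pays at least $2\phi(5)=32/21$, and its power is at most $21w/32-1/c<3/4$. It follows that $V$ strictly prefers $v_k$ to $v$, so $V$ is at some $v_j$.

Let $x\le4/3$ be the power of $X_j$. The price that $V$ generates for $X_j$ is
\[
\frac{c^2}{(1+cx/2)(2+cx/2)}\ \ge\ \frac{15}{13}\cdot\frac{c}{1+cx/2}\ >\ \frac{wc}{1+cx},
\]
where we used $c\ge10$. The last expression is the marginal utility of $X_j$, so $x=0$. User $V$ alone then contributes $2c\log2>c$ to the WSR.

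If the claim failed along a sequence $\epsilon\to0$, compactness and the continuity of the regrets would give a NE for $\epsilon=0$ with WSR at most $c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cycle}]
Lemma~\ref{lem:cone} gives (a), the convergence of the powers, and one limit point for each stage modulo $4$. For $\epsilon=0$, at the limit point of stage $k$, the derivative of $f$ in the power of $X_k$ is
\[
\frac{wc}{1+c}-2\phi(4)=-1 .
\]
This power is interior, so the point is not stationary. The limiting WSR is
\[
10\log5+6w\log(1+c)+2c\log\Big(1+\frac1{1+3c/8}\Big)<22+7\log(1+c).
\]
Both conclusions persist for small $\epsilon>0$. Choose $c$ with $c\ge L\,(22+7\log(1+c))$, then choose $\epsilon>0$ small, and apply Lemma~\ref{lem:NE}.
\end{IEEEproof}

Unique best responses are continuous in the data, so any finite part of this run persists approximately on an open set of gains. A stopping rule that tests for small changes in the WSR or the powers can therefore accept such a state with positive probability under Rayleigh fading, whatever its positive tolerance.

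\section{Undecidability of Convergence with Two-Antenna Users}\label{sec:undec}

The deviations in the preceding example shrink forever, but their ratios can store information. We now use these ratios as the counters of a machine.

\begin{theorem}\label{thm:undec}
{\it For every $L>1$ there is a network with at most two antennas per user, rational weights, unit power limits and rational channel matrices of full column rank that has the following property. There are a round-robin order, constants $\delta,f_0>0$, an undecidable set $\mathcal H\subset\mathbb N$, and a computable map from $y\in\mathbb N$ to rational initial states such that:
\begin{enumerate}
\item[(a)] If $y\notin\mathcal H$, then handovers never stop and no limit point is stationary. At every iteration, $\max_n\Delta_n\ge\delta$ and $f\le f_0$.
\item[(b)] If $y\in\mathcal H$, then after finitely many iterations the state is constant. It is a NE, and its WSR is at least $Lf_0$.
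\end{enumerate}}
\end{theorem}

\subsection{Encoding a Counter Machine}
A counter machine has finitely many instructions and finitely many counters with values in $\mathbb N$. An instruction may increment a counter and jump. It may instead branch on whether a counter is zero, decrementing the counter if it is not. One instruction halts. There is a fixed machine for which the set $\mathcal H$ of inputs that lead to halting is undecidable \cite{minsky67}.

We describe a configuration of this machine by \emph{tests} $i=1,\dots,m$ with integer values $u_i\ge0$. Each instruction $\ell$ has a test with value
\[
u_\ell=2\,[\text{the current instruction is not }\ell].
\]
A branching instruction $\ell$ has a second test $\ell^\circ$, whose value is $u_\ell$ plus twice the counter on which it branches. Test $m$ belongs to the halting instruction. We also set $u_0=1$. Test $i$ \emph{fires} if $u_i<u_0$, that is, if $u_i=0$. Otherwise $u_i\ge2$. This encoding is similar in spirit to the Waterfall Model \cite{waterfall}.

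At instruction $\ell$, the set of firing tests is $\{\ell\}$ or $\{\ell,\ell^\circ\}$. It determines the changes $u_j'-u_j\in[-4,4]$ made by the next step. Given a rational $\theta>1$, we can therefore define rationals $d_{i,j}$, first for $i=\ell$ and then for $i=\ell^\circ$, so that every step satisfies
\begin{equation}\label{eq:machine}
1+\sum_{i\text{ fires}}d_{i,j}=\theta^{\,u_j'-u_j},\qquad j=0,\dots,m .
\end{equation}
Put $d_{m,j}=0$. Fix $\theta$ so close to $1$ that $\theta^4\le2$ and $m|d_{i,j}|\le1/2$ for all $i,j$.

\subsection{The Network}
There are $\nu=m+5$ single-antenna static users $X_0,\dots,X_3,D_0,\dots,D_m$. Each has weight $\eta m$, where $\eta=(8\nu)^{-2}$. We write the power of static user $j$ as $x_j=1/2+e_j$. For each test $i$ there are two roaming users $A_i,B_i$, with two antennas each. There is also a single-antenna user $V$. The roaming users and $V$ have weight $1$.

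We need BSs that charge all their static interferers the same price at $\be=0$, with a slope that we can prescribe separately for each interferer. The following lemma, proved in Appendix~\ref{app:bs}, provides them.

\begin{lemma}\label{lem:bs}
{\it Let $\mathcal I$ be a set of static users, and let $r_j\in[1/16,1/2]$, $j\in\mathcal I$, be rational. There are rational vectors $\bh$ and $\bb_j$, with $\|\bb_j\|<1$, such that
$\gamma(\bx)=\bh^T(\bI+\sum_{j\in\mathcal I}x_j\bb_j\bb_j^T)^{-1}\bh$
lies in $[2.9,3.1]$ for all feasible powers, and
\begin{equation}\label{eq:taylor}
\log(1+\gamma(\bx))=\log4-\eta\sum_{j\in\mathcal I}e_j+\frac\eta2\sum_{j\in\mathcal I}r_je_j^2+O(\|\be\|^3).
\end{equation}}
\end{lemma}

For each test $i$ we build the six BSs of Table~\ref{tab:mimo} from this lemma. One antenna of the \emph{owner} of a BS has channel $\bh$. The BS \emph{hears} each static user $j\in\mathcal I$, with channel $\bb_j$ and \emph{slope} $r_j$. A \emph{jamming} antenna has channel $\bh/2$.

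\begin{table}[htb]
\centering
\caption{The six BSs of test $i$.}\label{tab:mimo}
\begin{tabular}{|c|c|l|l|l|}\hline
BS & Class & Owner & Users $D_j$ heard & Jamming antenna\\\hline
$0_i$ & 0 & $A_i$, antenna 1 & none & none\\
$1_i$ & 1 & $B_i$, antenna 1 & all & none\\
$2_i$ & 2 & $A_i$, antenna 1 & $D_0$ & $B_i$, antenna 2\\
$2_i'$ & 2 & $A_i$, antenna 2 & $D_i$ & none\\
$3_i$ & 3 & $B_i$, antenna 1 & all but $D_0$ & $A_i$, antenna 2\\
$3_i'$ & 3 & $B_i$, antenna 2 & all but $D_i$ & none\\\hline
\end{tabular}
\end{table}

The slope of $D_j$ is $1/8$ at the unprimed BSs and $(1+md_{i,j})/8$ at $2_i'$ and $3_i'$. In addition, a BS of class $k$ hears $X_k$ with slope $1/2$ and $X_{k-1}$ with slope $1/8$. Classes are read modulo $4$.

Each static user has a private BS, to which its channel is $(1,1)^T$. User $V$ has such a BS too, called $v$. The last BS, $v'$, has one antenna. There every static user has gain $1$, while $V$ and antenna~1 of $A_m$ both have gain $\Lambda$. We regard antenna~1 of $A_m$ as the jamming antenna of $v'$. Put $f_0=3m+2$, and let $\Lambda>2(\nu+1)$ be a perfect square with $\log(1+\Lambda)\ge Lf_0$.

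To obtain full column rank, we complete the channels as follows. Whenever a transmit antenna has not yet been connected to a BS, we add a \emph{spare} antenna at that BS. It receives this transmit antenna alone, with coefficient $1/10$.

The update order is
\[
V,\ X_1,\ X_3,\ D_0,\dots,D_m,\ A_1,\dots,A_m,\ X_2,\ X_0,\ B_1,\dots,B_m .
\]

\subsection{The Users' Best Responses}
A BS is \emph{jammed} if its jamming antenna has positive power. Call a state \emph{regular} if the following hold.
\begin{itemize}
\item Every static user is at its private BS.
\item User $V$ is at $v$ or $v'$ with full power.
\item Every roaming user is at a BS that it owns, with full power on the corresponding antenna.
\item No occupied BS is jammed.
\end{itemize}
A BS is \emph{available} to its owner if it is not jammed and the antenna that it requires would not jam an occupied BS. The next lemma is proved in Appendix~\ref{app:regular}.

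\begin{lemma}\label{lem:regular}
{\it Every update preserves regularity. In a regular state, a roaming user chooses an available BS with the largest $\gamma(\bx)$. User $V$ chooses $v'$ exactly when $v'$ is not jammed. A static user with price $\pi$ chooses the power $\eta m/\pi-1/2$, clipped to $[0,1]$.}
\end{lemma}

Suppose that $V$ is at $v$ and that static user $j$ is heard by exactly $m$ occupied BSs of Table~\ref{tab:mimo}, with average slope $\bar r_j$. By \eqref{eq:taylor}, its price is $\eta m(1-\bar r_je_j)+O(\|\be\|^2)$. Its update is therefore
\begin{equation}\label{eq:update}
e_j\ \leftarrow\ \bar r_je_j+O(\|\be\|^2).
\end{equation}
Equation \eqref{eq:taylor} also shows that, to first order, a roaming user chooses the available BS with the smallest \emph{load} $\sum_{j\in\mathcal I}e_j$.

\subsection{The Simulation}
Let $u_j(p)$ be the test values after $p$ machine steps on input $y$. Put
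\[
\kappa=\Big(4\sum_{j=0}^m\theta^{u_j(0)}\Big)^{-1},\qquad s=c_0\kappa,
\]
where $c_0>0$ is a small rational constant. The initial state is regular, with $A_i$ at $0_i$, $B_i$ at $1_i$ and $V$ at $v$. The deviations of $(X_0,\dots,X_3)$ are $s(2,2,1,4)$, and that of $D_j$ is $s\kappa\theta^{u_j(0)}$.

We first describe the \emph{ideal run}, in which the second-order terms are dropped. As before, there are two stages per round. In stage $k$ the roaming users occupy classes $k$ and $k+1$. The users $X_{k+1}$ and $X_{k-1}$ update, as do all $D_j$ if $k$ is even. Then the roaming users of class $k$ move.

{\bf The users $X_j$ drive the rotation.} Their updates in stage $k$ have the factors $1/2$ and $1/8$. The deviations of $(X_k,X_{k+1},X_{k+2},X_{k+3})$ thus change as
\begin{equation}\label{eq:pump}
s2^{-k}(2,2,1,4)\ \longrightarrow\ s2^{-k}(2,1,1,\tfrac12).
\end{equation}
After a cyclic shift, the right side is the left side for stage $k+1$. These users now contribute $\frac52s2^{-k}$ to the loads of class $k$, and $2s2^{-k}$ to those of class $k+2$. Each update of a $D_j$ has a factor of at most $1/4$, so all the $D_j$ together contribute at most $s2^{-k}/8$. The users of class $k$ therefore move to class $k+2$.

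{\bf The users $D_j$ carry the computation.} Suppose that $D_j$ has deviation $s\kappa64^{-p}\theta^{u_j(p)}$ at the start of stage $4p$.
\begin{itemize}
\item In stage $4p$ each $D_j$ is heard at the $m$ BSs $1_i$, and its deviation is multiplied by $1/8$. Both $2_i$ and $2_i'$ are available to $A_i$, and their loads differ only in the terms of $D_0$ and $D_i$. So $A_i$ moves to $2_i'$ if test $i$ fires, and to $2_i$ otherwise.
\item In stage $4p+1$ exactly one BS of class $3$ is available to $B_i$. The pair ends at $(2_i',3_i')$ if test $i$ fires, and at $(2_i,3_i)$ otherwise.
\item In stage $4p+2$ each $D_j$ is heard at exactly one BS of each pair. If the machine has not halted, then by \eqref{eq:machine} its average slope is $\theta^{u_j(p+1)-u_j(p)}/8$. Its deviation becomes $s\kappa64^{-p-1}\theta^{u_j(p+1)}$, and $A_i$ returns to $0_i$.
\item In stage $4p+3$, $B_i$ returns to $1_i$.
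\end{itemize}
Two rounds thus perform one machine step. Until test $m$ fires, $A_m$ uses antenna~1, and so $V$ stays at $v$.

The second-order terms decay faster than the smallest stored deviation, and their total relative effect is small. Appendix~\ref{app:track} makes this precise.

\begin{lemma}\label{lem:track}
{\it For all sufficiently small $c_0$, independently of $y$, the algorithm makes the handovers of the ideal run, and every deviation stays within $1\%$ of its ideal value. This holds forever if the machine does not halt, and through stage $4p+1$ if it reaches the halting instruction after $p$ steps.}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:undec}]
Consider any iteration covered by Lemma~\ref{lem:track}. Suppose that it lies in stage $k$ and that $i$ roaming users have already moved in this stage. Then $X_k$ is heard by $2m-i$ occupied BSs of Table~\ref{tab:mimo}, and $X_{k+1}$ by $m+i$. One of the two pays at least $3\eta m/2-O(c_0)$. Its marginal utility is $\eta m+O(c_0)$ and its power is $1/2+O(c_0)$.

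For small $c_0$, the derivative of $f$ in this power is at most $-\eta m/4$. The second derivative of the user's payoff is at most $4\eta m$ in magnitude, so its regret is at least a constant $\delta>0$. Moreover,
\[
f\le2m\log4.1+(1+\nu\eta m)\log3\le f_0 .
\]
This proves (a).

Now suppose that the machine reaches the halting instruction after $p$ steps. Then $A_m$ moves to $2_m'$ in stage $4p$, and $V$ moves to $v'$ at its next turn. From then on the only BS available to $A_m$ is $2_m'$, so $V$ remains at $v'$.

The interference plus noise at $v'$ is at most $\nu+1<\Lambda$. By \eqref{eq:price}, each static user pays at least $1/(2\nu+2)$, which exceeds its largest marginal utility $2\eta m$. After one more round all static users are silent, and they remain so. There are finitely many regular states of this kind, and by \eqref{eq:ascent} each change of state strictly increases $f$. The state is therefore eventually constant, and hence a NE. In it, $V$ alone has rate $\log(1+\Lambda)\ge Lf_0$. This proves (b).
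\end{IEEEproof}

\begin{corollary}\label{cor:rate}
{\it Consider this network and order, with a rational initial state as input. It is undecidable whether the run converges to a NE, and whether its handovers stop. No total computable function of the input bounds the time needed to reach $\max_n\Delta_n<\delta$ on all runs that converge to a NE.}
\end{corollary}
\begin{IEEEproof}
The first two claims are immediate. The largest regret is at least $\delta$ until the machine halts. A computable bound would therefore bound the halting time and decide $\mathcal H$.
\end{IEEEproof}

\section{Conditions That Restore Convergence}\label{sec:positive}

We now show that several features of the examples are necessary. Let $f_{\max}$ be the optimal WSR.

\begin{theorem}\label{thm:positive}
{\it Suppose that all channel matrices have full column rank.
\begin{enumerate}
\item[(a)] If the order is round-robin and at most one user hands over infinitely often, then every limit point is a NE.
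\item[(b)] If the users $n_t$ are drawn independently and uniformly, then almost surely every limit point is a NE. For each $\delta>0$, the expected number of iterations $t\ge1$ with $\max_n\Delta_n(\bJ^t)\ge\delta$ is at most $Nf_{\max}/\delta$.
\item[(c)] Let all users and BSs have one antenna, and fix the weights and power limits. For Lebesgue-almost every gain matrix, every round-robin run makes finitely many handovers, and all its limit points are NE.
\end{enumerate}}
\end{theorem}

The proof is in Appendix~\ref{app:positive}. Part (a) adapts the argument of \cite[Theorem 2(b)]{bsum}, and part (b) is the usual expected-ascent argument for randomized block methods. Part (c) recovers the stability claim of \cite{hongluo}, with probability one, for single-antenna networks whose gains have a joint density. Part (b) and Corollary~\ref{cor:rate} show how much the order matters. In one and the same network, random polling reaches regret below $\delta$ in $O(1/\delta)$ expected iterations, while round-robin polling has no computable bound.

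\section{Conclusion}\label{sec:conclusion}
Monotone improvement of the WSR does not make priced BS selection converge to an equilibrium. For suitable channels, round-robin updates can sustain handovers forever at an arbitrarily small fraction of the worst equilibrium WSR. With two-antenna users, it is undecidable whether they do. Uniformly random polling restores the equilibrium guarantee without any change to the users' or the BSs' computations. We have not determined whether Theorem~\ref{thm:positive}(c) extends to MIMO channels, or whether undecidability already holds for single-antenna users.

\appendices

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
For small $\epsilon$ and static powers near $1$, the strict preferences found in Section~\ref{sec:cycle} persist. The users $V,Y_0,Y_1$ pay $O(\epsilon)$ and still choose full power. It remains to control the static powers and the choice of $Y_k$ between BSs $k$ and $k+2$.

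{\bf Step 1)} Impose the associations of the intended run, and let all six static powers equal $\xi$. The interference plus noise is then $1+3\xi+\epsilon(3\xi+2)$ at each ring BS, $1+\epsilon(5\xi+3)$ at each private BS, and $1+\epsilon(6\xi+2)$ at $v$.

At its turn, a static user has gain $1$ to one occupied ring BS. It has gain $\epsilon$ to the other, to $v$, and to five private BSs. Its new power is thus a smooth function $F_\epsilon(\xi)$ that is the same for all static users and stages, with $F_0(\xi)=F(1+3\xi)$. Since $F_0(1)=1$ and $F_0'(1)=3\rho\ne1$, the implicit function theorem gives a fixed point $\xi_\epsilon\to1$. At this point all margins vanish.

{\bf Step 2)} Let $\Psi_\epsilon$ be the map that four stages with imposed associations induce on the deviations from $\xi_\epsilon\one$. It is smooth and fixes $0$, and its Jacobian at $0$ tends to $\mathbf M^4$ as $\epsilon\to0$. By Lemma~\ref{lem:perron} and continuity, for small $\epsilon$ this Jacobian has a simple dominant eigenvalue $\mu\in(0,1)$. It has an eigenvector $\bv$ for $\mu$ along which each of the four margins has positive derivative.

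{\bf Step 3)} On the complementary invariant subspace, choose a norm in which the Jacobian has norm $\mu'<\mu$. With $\mathbf u$ in that subspace, define the open set
\[
\mathcal C=\{\sigma\bv+\mathbf u:\ 0<\sigma<\sigma_0,\ \|\mathbf u\|<\alpha\sigma\}.
\]
The image under $\Psi_\epsilon$ of a point of $\mathcal C$ has $\sigma'=\mu\sigma+O(\sigma^2)$ and $\|\mathbf u'\|\le\mu'\alpha\sigma+O(\sigma^2)$. Choose $\alpha$ small and then $\sigma_0$ small. Then all four margins are positive on $\mathcal C$, we have $\Psi_\epsilon(\mathcal C)\subset\mathcal C$, and the iterates tend to $0$. The imposed associations are therefore the unique best responses.

Finally, take an initial state of the intended run with static deviations in $\mathcal C$. Unique best responses are continuous in the state. Every nearby initial state therefore makes the same handovers for two rounds. After them its static deviations are in $\mathcal C$, and the other three users are at full power. \hfill$\blacksquare$

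\section{Proof of Lemma~\ref{lem:bs}}\label{app:bs}
Take orthonormal vectors $\mathbf f_*,\mathbf f_\infty$ and $\mathbf f_j$, $j\in\mathcal I$, and put
\[
\tilde\bb_j=\frac{\sqrt\eta\,\mathbf f_*+\sqrt{r_j}\,\mathbf f_j}{\sqrt2},\qquad
\tilde\bh=\sum_j\sqrt{\frac{8\eta}{r_j}}\,\mathbf f_j+\Big(3-\sum_j\frac{8\eta}{r_j}\Big)^{1/2}\mathbf f_\infty .
\]
The last coefficient is real because $128\eta\nu\le2$. We have $\|\tilde\bh\|^2=3$ and $\tilde\bb_j^T\tilde\bh=2\sqrt\eta$. The Gram matrix of the $\tilde\bb_j$ is $\mathbf K=(\eta\one\one^T+\mathrm{diag}(r_j))/2$, and $\|\mathbf K\|<1/3$.

Let $\mathbf W=\bI-\frac12\sum_j\tilde\bb_j\tilde\bb_j^T\succeq\frac56\bI$. Define $\bb_j=\mathbf W^{-1/2}\tilde\bb_j$ and $\bh=\mathbf W^{-1/2}\tilde\bh$, so that $\|\bb_j\|^2\le2/5$. With $\mathbf E=\mathrm{diag}(e_j)$, the matrix inversion lemma gives
\[
\gamma(\bx)=\tilde\bh^T\Big(\bI+\sum_je_j\tilde\bb_j\tilde\bb_j^T\Big)^{-1}\tilde\bh
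=3-4\eta\,\one^T\mathbf E(\bI+\mathbf K\mathbf E)^{-1}\one .
\]
Since $\|\mathbf E\|\le1/2$, we get $|\gamma-3|\le2.4\,\eta\nu<0.1$. Expanding the inverse gives
\[
\frac{1+\gamma}4=1-\eta\sum_je_j+\frac{\eta^2}2\Big(\sum_je_j\Big)^2+\frac\eta2\sum_jr_je_j^2+O(\|\be\|^3).
\]
On taking logarithms the squared sum cancels, which proves \eqref{eq:taylor}. The function is analytic, so the expansion may be differentiated.

It remains to make the vectors rational. All the claims depend only on the Gram matrix of $\bh$ and the $\bb_j$. This matrix is rational, by the matrix inversion lemma applied to $\mathbf W$ and because $\sqrt\eta$ is rational. Write it as $\mathbf L\mathbf D\mathbf L^T$ with $\mathbf L$ rational and $\mathbf D$ rational, diagonal and nonnegative. Each entry of $\mathbf D$ is a sum of four rational squares, so there are rational vectors with the same Gram matrix. \hfill$\blacksquare$

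\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
In a regular state all covariances are diagonal. At each BS, every spare antenna is thus uncorrelated with the other antennas and carries no signal of a user served there. The remaining antennas of a BS are connected to at most one antenna of each user.

It follows that all price matrices are diagonal. So are the matrices $\bH_{q,n}^H\mathbf C^{-1}\bH_{q,n}$, where $\mathbf C$ is the interference plus noise covariance of user $n$ at BS $q$. By Hadamard's inequality and strict concavity, the optimal covariance at each BS is diagonal. A spare antenna gives effective gain $1/100$ and generates no price.

A roaming user pays only for an antenna that would jam an occupied BS. For a BS of Table~\ref{tab:mimo}, this price is $\gamma^2/(4(1+\gamma))>1/2$. For $v'$ it is at least $\Lambda/(2\nu+2)>1$. The user's options are as follows.
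\begin{itemize}
\item At an available BS it puts all its power on the corresponding antenna, because $\gamma/(1+\gamma)>1/100$. Its payoff is $\log(1+\gamma)\ge\log3.9$.
\item At a jammed BS that it owns, the effective gain is $\gamma/(1+\gamma/4)<2$. Its payoff is at most $\log3+1/100$.
\item At a BS that it owns and whose antenna is priced, its payoff is at most $\max_{0\le x\le1}\{\log(1+3.1x)-x/2\}+1/100<\log3$.
\item At any other BS, one effective gain is $1/100$ and the other is below $1$. At $v'$ this holds because $V$ has full power. Its payoff is below $\log3$.
\end{itemize}
The user's current BS is available, so it chooses an available BS with the largest $\gamma$.

User $V$ pays nothing and uses full power. Its effective gain is $2$ at $v$ and $1/100$ at every BS other than $v$ and $v'$. At $v'$ it is below $1$ if $v'$ is jammed, and at least $\Lambda/(\nu+1)>2$ otherwise.

A static user has effective gain $2$ at its private BS and at most $1$ elsewhere. It therefore never hands over, and it maximizes $\eta m\log(1+2x)-\pi x$. In every case the new state is regular. \hfill$\blacksquare$

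\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
Let $\hat e_j$ denote the ideal deviations. Fix $\tau\in(0,1/100]$ with $(1+\tau)/(1-\tau)<\theta$. We show by induction on the iterations that the associations are the ideal ones and that $|e_j/\hat e_j-1|\le\tau$ for all $j$. The implied constants below depend only on the network and on $\tau$.

During stages $4p,\dots,4p+3$, equation \eqref{eq:pump}, the formula for the $D_j$ and the inequality $u_j\ge0$ give
\[
s\kappa\,64^{-p-1}\le\hat e_j\le4s\,16^{-p} .
\]
The induction hypothesis thus gives $\|\be\|^2=O(s^2256^{-p})$.

{\bf Static updates.} The factor $\bar r_j$ in \eqref{eq:update} is the ideal one. An update therefore changes $e_j/\hat e_j$ by
\[
O\Big(\frac{s^2256^{-p}}{s\kappa64^{-p}}\Big)=O(c_04^{-p}).
\]
The ratio starts at $1$, and each static user updates twice for each $p$. The total change is $O(c_0)$, which is at most $\tau$ for small $c_0$.

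{\bf Roaming updates.} When the roaming users move in stage $k$, each load of class $k$ exceeds each load of class $k+2$ by at least
\[
s2^{-k}\big(\tfrac52(1-\tau)-\tfrac{17}8(1+\tau)\big)\ge s2^{-k}/4 .
\]
The nonlinear terms of \eqref{eq:taylor} are $O(s^24^{-k})$, so class $k+2$ is strictly better for small $c_0$.

The only choice within the new class occurs in stage $4p$, between $2_i$ and $2_i'$. The ratio $\hat e_{D_i}/\hat e_{D_0}$ is $1/\theta$ if test $i$ fires, and at least $\theta$ otherwise. By the choice of $\tau$, the load difference $e_{D_i}-e_{D_0}$ has the ideal sign, and its magnitude is at least a constant times $s\kappa64^{-p}$. For small $c_0$ this dominates $O(s^2256^{-p})$. By Lemma~\ref{lem:regular}, the user makes the ideal choice.

The same lemma keeps $V$ at $v$ while $A_m$ uses antenna~1. This completes the induction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:positive}}\label{app:positive}
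By \eqref{eq:ascent}, $\Delta_{n_t}(\bJ^t)\to0$. By full column rank and compactness, the payoff at each BS is strongly concave in the user's covariance, uniformly over the states.

\emph{Part (a).} At an update without a handover, the regret is at least a constant times the squared change of the covariance. These changes therefore tend to zero. Suppose that all users other than user $1$ make finitely many handovers.

For large $t$, the state $\bJ^t$ lies in a block of $N$ consecutive states that starts just after an update of user $1$ and ends just before its next update. These states have the same association, and their covariances differ by $o(1)$. Each user is about to move at one of them. By uniform continuity, $\Delta_n(\bJ^t)\to0$ for every $n$.

\emph{Part (b).} Taking conditional expectations in \eqref{eq:ascent} and summing gives
\[
\mathbb E\sum_{t\ge1}\sum_n\Delta_n(\bJ^t)\le Nf_{\max}.
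\]
Both claims follow.

\emph{Part (c).} By (a), it suffices to show that the gain matrices admitting a run with infinitely many handovers lie in a null set. Define
\[
\beta_{q,n}(\bx)=\frac{g_{q,n}}{1+\sum_mg_{q,m}x_m},\qquad
\beta_n=\max_q\beta_{q,n},\qquad \tau_{q,n}=\beta_{q,n}/\beta_n .
\]
The effective gain is $\beta_{q,n}/(1-\beta_{q,n}x_n)$. The best BSs of user $n$ thus form the set $\mathcal M_n=\{q:\tau_{q,n}=1\}$.

{\bf Step 1)} A user's new power maximizes its payoff at a best BS, and its old payoff is at most the payoff of its old power at that BS. Strong concavity therefore gives $\bx^{t+1}-\bx^t\to0$, even across handovers.

{\bf Step 2)} Suppose that user $k$ hands over at infinitely many times $t$. Pass to a subsequence along which $\bx^t\to\bx$ and the associations at times $t,\dots,t+N$ do not depend on $t$. Evaluate $\beta$, $\tau$ and $\mathcal M_n$ at $\bx$, and put
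\[
\mathcal A=\{n:x_n>0\},\qquad \mathcal B=\{n:0<x_n<\bar p_n\}.
\]
Throughout this window, each $m\in\mathcal A$ is at a BS in $\mathcal M_m$, since it chose a best BS at most $N$ iterations earlier. Its SINR therefore tends to $s_m=\beta_mx_m/(1-\beta_mx_m)$.

Let $q(n,m)$ be the BS of $m$ at the turn of $n$. By \eqref{eq:price}, the price that $m$ generates for $n$ at that turn tends to $w_ms_m\beta_{q(n,m),n}$. Users outside $\mathcal A$ generate no price in the limit. The marginal utility of $n$ at a best BS tends to $w_n\beta_n$. Hence every $n\in\mathcal B$ satisfies
\begin{equation}\label{eq:kkt}
w_n=\sum_{m\in\mathcal A\setminus\{n\}}w_ms_m\,\tau_{q(n,m),n}.
\end{equation}

The handover supplies one more condition. If $k\in\mathcal A$, then both its old and its new BS lie in $\mathcal M_k$. If $k\notin\mathcal A$, note that its new power is positive, since a handover is strictly better than staying. This power tends to zero, so it is eventually interior, and \eqref{eq:kkt} holds for $n=k$ as well.

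{\bf Step 3)} Fix $k$, the sets $\mathcal A,\mathcal B,\mathcal M_n$ and the indices $q(n,m)$. There are finitely many choices. Let $d=\sum_n(|\mathcal M_n|-1)$, and consider the parameters
\[
s_m\ \ (m\in\mathcal A),\qquad
\beta_n\ \ (n\notin\mathcal A\setminus\mathcal B),\qquad
\tau_{q,n}\ \ (q\notin\mathcal M_n).
\]
There are $NQ+|\mathcal B|-d$ of them, and the gain matrix is a smooth function of them. Indeed, $\beta_mx_m=s_m/(1+s_m)$ determines $x_m$ for $m\in\mathcal B$, and it determines $\beta_m$ for the users at full power. Then $g_{q,n}=\beta_{q,n}/(1-\sum_m\beta_{q,m}x_m)$.

Call the equation \eqref{eq:kkt} of user $n$ \emph{degenerate} if all the indices $q(n,m)$ in it lie in $\mathcal M_n$. A nondegenerate equation can be solved for a parameter $\tau_{q,n}$ that appears in no other equation. A degenerate equation is linear in the variables $w_ms_m$, and for $n\in\mathcal B$ its coefficients form a row of the $|\mathcal A|\times|\mathcal A|$ matrix $\one\one^T-\bI$. This matrix is invertible when $|\mathcal A|\ge2$. When $|\mathcal A|\le1$, \eqref{eq:kkt} forces $\mathcal B$ to be empty. The equations for $n\in\mathcal B$ therefore leave $NQ-d$ free parameters. If $d\ge1$, the gain matrices so obtained form a null set.

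{\bf Step 4)} If $d=0$, then $k\notin\mathcal A$ and \eqref{eq:kkt} holds for $k$. In particular, $\mathcal A$ is nonempty. This equation removes one more parameter unless it is degenerate and its row $\one^T$ lies in the span of the other degenerate rows. The unique expression of $\one^T$ in the rows of $\one\one^T-\bI$ uses all of them. The exception therefore requires that $\mathcal A=\mathcal B$ and that all the equations be degenerate.

In that case, at the turn of $k$, all users of $\mathcal A$ are at the single BS $q\in\mathcal M_k$. Also, $w_n(1+s_n)=\sum_{m\in\mathcal A}w_ms_m$ for each $n\in\mathcal A$. Hence
\[
\sum_{n}\beta_{q,n}x_n=\sum_{n\in\mathcal A}\frac{s_n}{1+s_n}
=\frac{\sum_{n\in\mathcal A}w_ns_n}{\sum_{m\in\mathcal A}w_ms_m}=1 .
\]
The left side is less than $1$ by the definition of $\beta$, a contradiction. So at most $NQ-1$ free parameters remain in every case, and the exceptional gain matrices lie in a finite union of null sets. \hfill$\blacksquare$

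\end{document}
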